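# The Sample Complexity of Reinforcement Learning with an Arbitrary Feedback Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many episodes are needed to learn an $\epsilon$-optimal policy in a Markov decision process with horizon $H$ when a known feedback graph over state-action pairs supplies side observations. Earlier bounds use the mas-number, the independence number or the domination number of the graph, and none of these determines the answer. We introduce the *horizon domination number* $\gamma_H$ and prove that for **every** directed feedback graph the minimax sample complexity is $\widetilde\Theta(\gamma_HH^2/\epsilon^2)$ once $\epsilon\lesssim H^{-2}$. The upper bound is attained in polynomial time, and even its lower-order term depends on the numbers of states and actions only through $\gamma_H$ and logarithms. Finally, for a dominating set of size $\gamma$ and reachability $p_0$, we show that the optimal leading term is $\widetilde\Theta(\gamma H^3/(p_0\epsilon^2))$. This closes a gap left by Dann, Mansour, Mohri, Sekhari and Sridharan.

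## 1 Introduction

Sensors, symmetries and data augmentation often let a reinforcement learning (RL) agent observe transitions that it did not perform. Dann et al. [8] model this by a *feedback graph*: playing a state-action pair reveals a reward and a next state for each of its out-neighbors. They ask how such observations change the sample complexity of RL, and they give two upper bounds. One scales with the size $M$ of the largest acyclic subgraph. The other scales with the size $\gamma$ of a dominating set and with the inverse of its reachability $p_0$, which depends on the unknown Markov decision process (MDP). Both can be far from optimal for a given graph, which leaves the basic question open:

> *Given a particular feedback graph, how many episodes does it take to learn a good policy?*

Consider a robot in a maze with $S$ cells and $A$ actions. In a first version, adapted from [8], one cell holds a ladder from which everything can be observed. In a second version, the robot can launch a drone from any cell to the same effect. Both graphs have domination number $1$, and both have independence number and mas-number of order $SA$. But the ladder may be unreachable, whereas launching the drone at worst wastes the current episode. Our results show that for small $\epsilon$ the first problem requires about $SAH^2/\epsilon^2$ episodes, while the second requires at most about $H^3/\epsilon^2$.

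We answer the question for all graphs. Section 3 defines $\gamma_H$ and states the characterization. Section 4 gives the algorithm, Section 5 treats reachable dominating sets, and Section 6 gives the lower bounds. Table 1 summarizes the results, and the appendices contain all proofs.

| Setting | Source | Upper bound | Lower bound |
|---|---|---|---|
| Worst-case MDP | [8] | $\frac{MH^2}{\epsilon^2}+\frac{M\hat SH^2}{\epsilon}$ | $\frac{\alpha H^2}{\epsilon^2}$, worst graph |
| | Theorem 2 | $\frac{\gamma_HH^2}{\epsilon^2}+\frac{\gamma_HH^4}{\epsilon}$ | $\frac{\gamma_HH^2}{\epsilon^2}$, every graph |
| Reachable dominating set | [8] | $\frac{\gamma H^3}{p_0\epsilon^2}+\frac{\gamma\hat SH^3}{p_0\epsilon}+\frac{M\hat SH^2}{p_0}$ | $\big(\frac{\gamma H^2}{p_0\epsilon^2}+\frac{\alpha}{p_0}\big)\wedge\frac{\alpha H^2}{\epsilon^2}$ |
| | Theorems 7, 8 | $\frac{\gamma H^3}{p_0\epsilon^2}+\frac{\gamma_HH^4}{p_0}$ | $\frac{\gamma H^3}{p_0\epsilon^2}$ |

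*Table 1: Sample complexity up to logarithmic factors. Here $\alpha$ is the independence number and $\hat S\le S$ bounds the number of successors of a pair. Always $\gamma_H\le2\alpha\le2M$. The last two lower bounds hold for suitable graphs.*

## 2 Background and Notation

**Episodic tabular MDPs.** Let $\mathcal X$ be a finite set of state-action pairs with state set $\mathcal S$, and let $s(x)$ be the state of $x$. Every state has at least two actions. A pair $x$ has a reward distribution on $[0,1]$ with mean $r(x)$ and a next-state distribution $P_x$, both independent of the time step.

Transitions may also lead to two absorbing states $\top,\bot\notin\mathcal S$, which pay $1$ and $0$ per step and yield no observations. These are the good and bad states of standard lower-bound constructions, including those of [8]. They affect only the power of $H$ in our characterization (Remark 10).

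An episode lasts $H$ steps and starts from an independent draw of an unknown distribution $\rho$ on $\mathcal S$. Sums and products along a trajectory $(x_h)$ run over the steps before absorption.

**Value functions.** Policies are Markov and may be randomized and time-dependent. We write $V_h^\pi$ and $V_h^\star$ for value functions, and $P_xf$ and $\rho f$ for expectations of a function $f$ on states. Let $J(\pi)=\rho V_1^\pi$ and $J^\star=\max_\pi J(\pi)$. The expected number of visits to $x$ in an episode is $d^\pi(x)$. For a vector $z$ on pairs, $z(B)=\sum_{x\in B}z(x)$ and $z(s)=\sum_az(s,a)$. Vectors on subsets of $\mathcal X$ are extended by zero.

**Side observations.** The agent knows a directed graph $G$ on $\mathcal X$. Let $\mathcal N^+(x)$ and $\mathcal N^-(x)$ be the out- and in-neighborhoods of $x$, both including $x$. Playing $x$ reveals a reward and a next state for every $x'\in\mathcal N^+(x)$. Given everything before that step, each has its correct marginal distribution. As in [8], simultaneous observations may depend arbitrarily on each other and on the actual transition.

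**Sample complexity.** Let $\mathsf T(G,H,\epsilon,\delta)$ be the least $T$ for which some algorithm uses at most $T$ episodes and, in every such environment, returns $\hat\pi$ with $J^\star-J(\hat\pi)\le\epsilon$ with probability at least $1-\delta$.

The symbols $O$, $\Omega$ and $\lesssim$ hide absolute constants. A tilde also hides polylogarithmic factors in $|\mathcal X|$, $H$, $T$, $1/\epsilon$, $1/\delta$ and $1/p_0$. We write $\wedge$ for the minimum.

## 3 The Horizon Domination Number

For a nonempty $U\subseteq\mathcal X$, let $\overline U$ be the set of all pairs whose state occurs in $U$. Define
$$
\operatorname{dom}_H(U)=\min\Big\{z(U)+H\,z(\overline U\setminus U):\ z\in\mathbb R_+^{\overline U},\ \ z(\mathcal N^-(x))\ge1\ \ \forall x\in U\Big\},
$$
$$
\gamma_H=\max_{U}\ \operatorname{dom}_H(U).
$$
Think of $U$ as the pairs that must be learned. The agent can play $H$ of them per episode. Other actions in the same states are available, but they may end the episode and so cost $H$ times more. All other states may be unreachable. By linear programming duality,
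$$
\operatorname{dom}_H(U)=\max\Big\{y(U):\ y\in\mathbb R_+^U,\ \ y(\mathcal N^+(x))\le1\ \ \forall x\in U,\ \ y(\mathcal N^+(x))\le H\ \ \forall x\in\overline U\Big\}.\tag{1}
$$

**Lemma 1 (Relation to other graph properties).** *The number $\gamma_1$ is the largest fractional domination number of a subgraph induced by all pairs of some set of states. Moreover, $\gamma_H$ is nondecreasing in $H$, and*
$$
\gamma_1\le\gamma_H\le H\gamma_1,\qquad \alpha\wedge H\le\gamma_H\le2\alpha .
$$

So $\gamma_H$ moves from a hereditary domination number to the independence number as the horizon grows.

**Examples.** Take $S\ge2$ states with $A$ actions each, and only the edges listed below. In all four cases $\alpha$ and $M$ are $\Theta(SA)$.

| Edges | $\gamma$ | $\gamma_H$ |
|---|---|---|
| None | $SA$ | $SA$ |
| One pair observes everything (ladder) | $1$ | $\Theta(SA)$ |
| In each state, one action observes that state's pairs | $S$ | $S\cdot((A-1)\wedge H)$ |
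| In each state, one action observes everything (drone) | $1$ | $(S(A-1))\wedge H$ |

**Theorem 2 (Sample complexity of every feedback graph).** *For every directed feedback graph $G$, every $H\ge2$, $0<\epsilon\le H/1100$ and $0<\delta\le1/25$,*
$$
\Omega\Big(\frac{\gamma_HH^2}{\epsilon^2}\Big)\ \le\ \mathsf T(G,H,\epsilon,\delta)\ \le\ \widetilde O\Big(\frac{\gamma_HH^2}{\epsilon^2}+\frac{\gamma_HH^4}{\epsilon}\Big).
$$
*In particular, if also $\epsilon\le H^{-2}$, then $\mathsf T(G,H,\epsilon,\delta)=\widetilde\Theta(\gamma_HH^2/\epsilon^2)$.*

The threshold on $\epsilon$ does not depend on the graph. The theorem follows from Theorem 3, with $J^\star\le H$, and Theorem 8(a). The drone example shows that the $\alpha H^2/\epsilon^2$ lower bound mentioned in [8] must be read as a worst case over graphs.

## 4 Graph Sample-Complexity Bounds for Policy Learning

**Theorem 3 (Fixed-budget guarantee).** *There is a polynomial-time algorithm that takes $G,H,T,\delta$, uses at most $T$ episodes, and returns a policy $\hat\pi$ and a number $\hat J\ge0$. With probability at least $1-\delta/T$, they satisfy $\hat J\le J(\hat\pi)$ and*
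$$
J^\star-\hat J\le\widetilde O\Big(\sqrt{\frac{\gamma_HHJ^\star}{T}}+\frac{\gamma_HH^4}{T}\Big).
$$

The algorithm does not need to know $\gamma_H$. The main difficulty is that the informative actions depend on which states a good policy visits, while $T$ may be too small to visit any state twice. We proceed in three stages.

Fix $L=\lceil C_0\ln(2|\mathcal X|HT/\delta)\rceil$ for a large constant $C_0$. "With high probability" means outside a union of $\operatorname{poly}(|\mathcal X|,H,T)$ events, each of probability $O(e^{-L})$. We choose $C_0$ so that all of these together have probability at most $\delta/T$.

### 4.1 Observing the pairs visited by one policy

Fix a policy $\pi$ and let $\mu=d^\pi/H$, which has total mass at most $1$. A *probe* $\kappa$ assigns a distribution over actions to each state. Write
$$
\mu^\kappa(s,a)=\mu(s)\kappa(a|s),\qquad u(x)=\mu(\mathcal N^-(x))+\tfrac1H\,\mu^\kappa(\mathcal N^-(x)).\tag{2}
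$$
The two terms of $u$ correspond to the two prices in $\gamma_H$.

Algorithm 1 only tests quantities $\sum_x\mu(x)f(x)$ for known functions $f:\mathcal X\to[0,1]$. A *test at level $\theta$* runs $\pi$ for $8NL$ fresh episodes. It evaluates $f$ at a uniformly random step of each, counting $0$ after absorption. The result is *high* if the average is at least $\theta$, and *low* otherwise. Tests made in one execution of a line share their episodes.

> **Algorithm 1: Probe$(\pi,N)$**, for a power of two $N\le T$.
>
> For each $t\in\{1,\frac12,\dots,\frac1N\}$:
> 1. Set $U_0=\{x:\mu(\mathcal N^-(x))\text{ is low at level }t\}$ and $B_{-1}=\mathcal X$.
> 2. For $j=0,\dots,L^2$:
>    - Set $B_j=\{x\in B_{j-1}:\mu(U_j\cap\mathcal N^+(x))\text{ is high at level }32Ht\}$.
>    - Let $\kappa_j(\cdot|s)$ be uniform on $B_j(s)=\{a:(s,a)\in B_j\}$, or on all actions if this set is empty.
>    - Set $U_{j+1}=\{x\in U_j:\mu^{\kappa_j}(\mathcal N^-(x))\text{ is low at level }Ht\}$.
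>
> Return the average $\kappa$ of all probes computed, over all $t$ and $j$.

**Lemma 4 (Learning a probe).** *Algorithm 1 uses $O(NL^4)$ episodes, and with high probability*
$$
F:=\sum_x\frac{\mu(x)}{1/N+u(x)}=O(\gamma_HL^4).
$$

This is the only place where $\gamma_H$ enters the upper bound. Whenever the mass of the poorly observed pairs stops shrinking, they yield a feasible solution of (1).

### 4.2 Observing the pairs visited by every policy

A *design* $\nu$ is a distribution over policies, sampled afresh in each episode. Its *observation rate* is $o(x)=\mathbb E_{\pi\sim\nu}\,d^\pi(\mathcal N^-(x))$. For a trajectory, let
$$
Z=\sum_h\frac1{o(x_h)},\qquad\text{with } 1/0=\infty .
$$
We want a design under which $Z$ is small for every policy. Algorithm 2 repeatedly moves its policy toward poorly observed pairs and learns a probe for the result.

A *trial* of $(\pi,\kappa)$ picks a uniform step $j$ and follows $\pi$, except that with probability $1/(H+1)$ the action at step $j$ is drawn from $\kappa$. Only the observations of step $j$ are recorded.

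> **Algorithm 2: Explore$(m)$**, for $m\ge1$.
>
> Let $N$ be the power of two in $[Hm,2Hm)$, let $K=HL$, and let $\pi_1$ be uniform. The values below are $0$ at $\top$, at $\bot$ and at step $H+1$.
>
> For $k=1,\dots,K$:
> 1. Set $\kappa_k=\text{Probe}(\pi_k,N)$.
> 2. For $h=H,\dots,1$, run $N$ fresh trials of $(\pi_k,\kappa_k)$. If $s'_1,\dots,s'_n$ are the next states recorded for $x$, set
> $$Q_{k,h}(x)=\frac{2+\sum_{i=1}^nV_{k,h+1}(s_i')}{n+2},\qquad V_{k,h}(s)=\sum_a\pi_{k,h}(a|s)Q_{k,h}(s,a).$$
> 3. Set $\pi_{k+1,h}(a|s)=\pi_{k,h}(a|s)\,Q_{k,h}(s,a)/V_{k,h}(s)$.
>
> Return this design: pick $k$ and a step $j$ uniformly, and follow $\pi_k$, except that with probability $1/2$ the action at step $j$ is drawn from $\kappa_k$.

**Lemma 5 (Coverage).** *Algorithm 2 uses $O(H^3mL^5)$ episodes. With high probability, its design satisfies $\mathbb E^\pi[Z\wedge m]=O(\gamma_HL^4)$ for all policies $\pi$ simultaneously.*

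### 4.3 Planning from a design

For $k\ge2$ samples in a known interval of length $b$, with mean $\bar Y$ and sample standard deviation $\hat\sigma$, let
$$
\operatorname{LCB}=\bar Y-\hat\sigma\sqrt{2L/k}-\frac{7bL}{3(k-1)}.
$$
For $k<2$, let $\operatorname{LCB}=-\infty$. Below we can always take $b=2H$.

> **Algorithm 3: Plan$(\nu,n)$**, for a multiple $n\le 2T$ of $H$.
>
> All episodes are drawn from $\nu$. Values at $\top$, at $\bot$ and at step $H+1$ are set exactly. Start with $V_h=0$ on $\mathcal S$, and repeat the following pass $L$ times:
> 1. Set $W=V$ and draw a *long batch* of $n$ episodes.
> 2. For $h=H,\dots,1$, draw a fresh *short batch* of $n/H$ episodes. Using the observations $(r,s')$ of $x$, compute
> $$\operatorname{LCB}_{\rm long}(r)+\operatorname{LCB}_{\rm long}\big(W_{h+1}(s')\big)+\operatorname{LCB}_{\rm short}\big((V_{h+1}-W_{h+1})(s')\big).$$
> Clip this to $[0,H]$ to obtain $Q_h(x)$, and set $V_h(s)=\max_aQ_h(s,a)$.
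>
> Return the greedy policy $\hat\pi$ and $\hat J=\max\{0,\operatorname{LCB}(V_1(s_1))\}$, computed from $n$ fresh initial states.

**Lemma 6 (Planning).** *Let $\Gamma,m\ge1$. Suppose that some deterministic optimal policy satisfies $\mathbb E[Z\wedge m]\le\Gamma$ and $\mathbb P(Z>m)\le\eta$. If $n\ge8H^2mL$, then Algorithm 3 uses at most $3Ln$ episodes, and with high probability $\hat J\le J(\hat\pi)$ and*
$$
J^\star-\hat J\lesssim\sqrt{\frac{HJ^\star\Gamma L}{n}}+\frac{H^2\Gamma L}{n}+H\eta .
$$

Theorem 3 follows by taking $m\approx T/H^3$ and $n\approx T$ up to logarithmic factors (Appendix B.4).

## 5 Policy Learning with a Reachable Dominating Set

In a particular MDP, informative pairs may be easier to reach than the worst case suggests. Let $p(x)=\max_\pi d^\pi(x)$. A set $D$ is *dominating* if it meets every $\mathcal N^-(x)$. Following [8], its reachability is $p_0=\min_{x\in D}p(x)$.

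**Theorem 7 (Adapting to the best dominating set).** *There is an algorithm that takes only $G,H,\delta$ and $\epsilon\le1$ and has the following property with probability at least $1-\delta$. For every dominating set of size $\gamma$ and reachability $p_0>0$, it returns an $\epsilon$-optimal policy within*
$$
\widetilde O\Big(\frac{\gamma H^3}{p_0\epsilon^2}+\frac{\gamma_HH^4}{p_0}\Big)
$$
*episodes.*

As in [8], the algorithm first learns to reach informative pairs and then samples them. The second term is the cost of the first phase. It replaces the factor $M\hat S$ of [8] by $\gamma_HH^2$, so no polynomial dependence on $M$ or $\hat S$ remains.

## 6 Statistical Lower Bounds

**Theorem 8.** *Let $H\ge2$, $0<\epsilon\le H/1100$ and $\delta\le1/25$.*

*(a) For every feedback graph $G$, $\ \mathsf T(G,H,\epsilon,\delta)=\Omega(\gamma_HH^2/\epsilon^2)$.*

*(b) For every integer $\gamma\ge1$ and $0<p_0\le1/2$, there are a graph with a dominating set of size $\gamma$ and a family of MDPs in which this set has reachability $p_0$, such that learning an $\epsilon$-optimal policy with probability $1-\delta$ requires $\Omega(\gamma H^3/(p_0\epsilon^2))$ episodes.*

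Both parts hold even when $\rho$ is known and all observations are independent. In the construction of [8], a single transition decides whether an episode ends well. We instead let the decisive transition occur with probability $1/H$ per step. One observation then carries $H$ times less information. The agent can compensate by repeating its own action $H$ times, but it cannot repeat an informative action that ends the episode.

## 7 Related Work

Feedback graphs were introduced for bandits by Mannor and Shamir [13], and Alon et al. [1] obtained independence-number regret for directed graphs. Fractional domination appears in Buccapatnam et al. [4] and, together with its packing dual, in Chen et al. [6]. Best-arm identification with graph feedback is studied in [5, 17].

The closest ancestor of $\gamma_H$ is the complexity measure of Kocák and Carpentier [11], which characterizes bandit regret for each graph and each number of rounds. It also maximizes a two-price covering program over target sets. There the prices are regrets and all vertices are accessible. Here the price ratio is the horizon, and only pairs that share a state with the target set may be used.

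For MDPs, the closest work is [8]. Its optimistic algorithm has advantages that ours lacks: it needs no knowledge of the graph, and it has regret guarantees under adversarial initial states. Wen et al. [21] show that the mas-number can be necessary for regret with adversarial contexts. Special feedback structures, such as one-sided feedback [10] and exogenous dynamics [14], are known to reduce the dependence on the size of the MDP. We know of no earlier characterization of the sample complexity of RL for each graph.

Several of our tools are established. The update in Algorithm 2 is reward-weighted regression [9, 19], and our logarithmic analysis of it is in the spirit of multiplicative portfolio algorithms [7]. The exchangeability identity in Appendix B.2 underlies conformal e-prediction [20]. Lemma 5 controls a graph version of the coverage objectives in [2, 12], and Li et al. [12] also follow exploration with pessimistic planning. Algorithm 3 adapts variance-reduced value iteration [18, 22] and the total-variance argument of [3].

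## 8 Conclusion

The horizon domination number determines the high-accuracy sample complexity of RL for every known feedback graph, up to logarithmic factors. It shows that the value of an informative action depends on where it is available and on the length of the episode that it may interrupt.

Our bounds do not match for $\epsilon>H^{-2}$, where they differ by a factor $\widetilde O(\epsilon H^2)$. The optimal power of $H$ in the second term of Theorem 7 is also open. Another direction is to find the analogue of $\gamma_H$ under function approximation.

## References

[1] N. Alon, N. Cesa-Bianchi, C. Gentile, Y. Mansour. From bandits to experts: A tale of domination and independence. NeurIPS, 2013.

[2] P. Amortila, D. J. Foster, A. Krishnamurthy. Scalable online exploration via coverability. arXiv:2403.06571, 2024.

[3] M. G. Azar, R. Munos, H. J. Kappen. On the sample complexity of reinforcement learning with a generative model. ICML, 2012.

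[4] S. Buccapatnam, A. Eryilmaz, N. B. Shroff. Stochastic bandits with side observations on networks. SIGMETRICS, 2014.

[5] H. Chen, Y. He, C. Zhang. On interpolating experts and multi-armed bandits. arXiv:2307.07264, 2023.

[6] H. Chen, Z. Huang, S. Li, C. Zhang. Understanding bandits with graph feedback. NeurIPS, 2021.

[7] T. M. Cover. An algorithm for maximizing expected log investment return. IEEE Transactions on Information Theory, 1984.

[8] C. Dann, Y. Mansour, M. Mohri, A. Sekhari, K. Sridharan. Reinforcement learning with feedback graphs. arXiv:2005.03789, 2020.

[9] P. Dayan, G. E. Hinton. Using expectation-maximization for reinforcement learning. Neural Computation, 1997.

[10] X.-Y. Gong, D. Simchi-Levi. Provably more efficient Q-learning in the one-sided-feedback/full-feedback settings. arXiv:2007.00080, 2020.

[11] T. Kocák, A. Carpentier. Online learning with feedback graphs: The true shape of regret. ICML, 2023.

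[12] G. Li, Y. Yan, Y. Chen, J. Fan. Minimax-optimal reward-agnostic exploration in reinforcement learning. COLT, 2024.

[13] S. Mannor, O. Shamir. From bandits to experts: On the value of side-observations. NeurIPS, 2011.

[14] D. Maran, D. Salaorni, M. Restelli. Learning in Markov decision processes with exogenous dynamics. arXiv:2603.02862, 2026.

[15] A. Maurer, M. Pontil. Empirical Bernstein bounds and sample variance penalization. COLT, 2009.

[16] T. S. Motzkin, E. G. Straus. Maxima for graphs and a new proof of a theorem of Turán. Canadian Journal of Mathematics, 1965.

[17] A. Russo, Y. Song, A. Pacchiano. Pure exploration with feedback graphs. AISTATS, 2025.

[18] A. Sidford, M. Wang, X. Wu, L. F. Yang, Y. Ye. Near-optimal time and sample complexities for solving Markov decision processes with a generative model. NeurIPS, 2018.

[19] M. Štrupl, F. Faccio, D. R. Ashley, R. K. Srivastava, J. Schmidhuber. Reward-weighted regression converges to a global optimum. AAAI, 2022.

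[20] V. Vovk. Conformal e-prediction. arXiv:2001.05989, 2020.

[21] Y. Wen, Y. Han, Z. Zhou. Stochastic contextual bandits with graph feedback: From independence number to MAS number. arXiv:2402.18591, 2024.

[22] T. Xie, N. Jiang, H. Wang, C. Xiong, Y. Bai. Policy finetuning: Bridging sample-efficient offline and online reinforcement learning. NeurIPS, 2021.

## A Proofs of Graph Properties

**Proof of Lemma 1.** For $H=1$, replacing $U$ by $\overline U$ keeps the variables and objective of the covering program and only adds constraints. This gives the description of $\gamma_1$. Monotonicity and $\gamma_H\le H\gamma_1$ follow by comparing objectives.

If $U$ is a maximum independent set, the constant vector $y=1\wedge(H/\alpha)$ on $U$ is feasible in (1). Hence $\gamma_H\ge\alpha\wedge H\ge1$.

The Motzkin–Straus theorem [16] states that, for an undirected graph with independence number $\alpha$ and any $y\ge0$,
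$$
\sum_xy(x)^2+2\sum_{\{x,x'\}\text{ an edge}}y(x)y(x')\ge\frac1\alpha\Big(\sum_xy(x)\Big)^2 .
$$
Apply it to the undirected version of $G$ and any $y$ feasible in (1). The left side is at most $2\sum_{x\in U}y(x)\,y(\mathcal N^+(x))\le2y(U)$. Thus $y(U)\le2\alpha$. ∎

## B Analysis of the Policy Learning Algorithm

### B.1 Proof of Lemma 4

There are at most $L$ values of $t$, so the algorithm computes $R\le2L^3$ probes and uses $O(NL^4)$ episodes. Every test has level $\theta\ge1/N$, and its function is fixed before its episodes are drawn. By multiplicative Chernoff bounds, with high probability every quantity declared high is at least $\theta/2$ and every quantity declared low is at most $2\theta$. Assume this from now on.

Fix $t$ and $j\le L^2-L$. We claim that
$$
\mu(U_{j+L})\le\tfrac12\mu(U_j)+64\gamma_Ht.\tag{3}
$$

**States that retain an informative action have little mass.** Let $\mathcal W=\{s:B_{j+L}(s)\ne\varnothing\}$. For $j\le i<j+L$, the tests defining $U_{i+1}$ and $B_{i+1}$ give
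$$
\begin{aligned}
2Ht\,\mu(U_j)&\ge\sum_{x\in U_{i+1}}\mu(x)\,\mu^{\kappa_i}(\mathcal N^-(x))\\
&=\sum_{x'}\mu^{\kappa_i}(x')\,\mu(U_{i+1}\cap\mathcal N^+(x'))
\ \ge\ 16Ht\sum_{s\in\mathcal W}\mu(s)\frac{|B_{i+1}(s)|}{|B_i(s)|}.
\end{aligned}
$$
For $s\in\mathcal W$, the product of these $L$ ratios is at least $1/|\mathcal X|\ge2^{-L}$. Their average is therefore at least $1/2$. Averaging the display over $i$ yields $\sum_{s\in\mathcal W}\mu(s)\le\mu(U_j)/4$.

**Few uncovered pairs observe much uncovered mass.** Let $U=U_{j+L}$. Since $U\subseteq U_0$,
$$
\sum_{x\in U}\mu(x)\,\mu(U\cap\mathcal N^+(x))=\sum_{x'\in U}\mu(x')\,\mu(U\cap\mathcal N^-(x'))\le2t\,\mu(U).
$$
So the pairs $x\in U$ with $\mu(U\cap\mathcal N^+(x))>64t$ have mass at most $\mu(U)/32$.

**The remaining pairs give a feasible solution of (1).** Remove from $U$ these pairs and all pairs with state in $\mathcal W$, and call the rest $U'$. Every $x\in U'$ has $\mu(U'\cap\mathcal N^+(x))\le64t$. Every $x\in\overline{U'}$ lies outside $B_{j+L}$, so it tested low at some iteration $i\le j+L$. Since $U'\subseteq U_i$, this gives $\mu(U'\cap\mathcal N^+(x))\le64Ht$.

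Thus the restriction of $\mu/(64t)$ to $U'$ is feasible in (1), unless $U'$ is empty. In both cases $\mu(U')\le64\gamma_Ht$. Adding the three contributions proves (3).

**Summing over levels.** Applying (3) $L$ times gives $\mu(U_{L^2})\le2^{-L}+128\gamma_Ht\le129\gamma_Ht$. A pair outside $U_{L^2}$ has $\mu(\mathcal N^-(x))\ge t/2$, or $\mu^{\kappa_i}(\mathcal N^-(x))\ge Ht/2$ for some $i$. Either way, $u(x)\ge t/(2R)$. Therefore, at every level $t$,
$$
\mu\{x:u(x)<t/(2R)\}\le129\gamma_Ht .
$$
Pairs with $u\ge1/(2R)$ contribute at most $2R$ to $F$. For each $t\ge2/N$, pairs with $t/(4R)\le u<t/(2R)$ contribute at most $516R\gamma_H$. Pairs with $u<1/(2RN)$ contribute at most $N\cdot129\gamma_H/N$. The total is $O(\gamma_HL^4)$. ∎

### B.2 Proof of Lemma 5

The number of episodes is $K(HN+O(NL^4))=O(H^3mL^5)$. All $Q_{k,h}$ lie in $(0,1]$, so the policy update is well defined. Let $u_k$ and $F_k$ be the quantities of (2) and Lemma 4 in round $k$, and let $\bar u=\frac1K\sum_ku_k$. With high probability, $F_{\max}:=\max_kF_k=O(\gamma_HL^4)$.

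A trial in round $k$ records $x$ with probability $\frac H{H+1}u_k(x)\in[u_k(x)/2,u_k(x)]$. Given the history before a batch, the number $n_{k,h}(x)$ of records of $x$ is binomial. Given also this number, the recorded next states are i.i.d. from $P_x$. These facts concern one pair at a time, so dependence between simultaneous observations is harmless.

For the returned design, count all steps of the episodes without a probe and only step $j$ of the others. This gives
$$
o(x)\ge\tfrac H2\,\bar u(x).\tag{4}
$$

Write $\operatorname{GM}(a_k)=(\prod_{k=1}^Ka_k)^{1/K}$. We use two facts.

- **(G1)** On nonnegative sequences, $\operatorname{GM}$ is homogeneous and superadditive, by Hölder's inequality.
- **(G2)** If $\xi_1,\dots,\xi_K\ge0$ each have conditional mean at most $1$ given the earlier ones, then $\operatorname{GM}(\xi_k)\le e^{1/H}$ with probability at least $1-e^{-L}$. This is Markov's inequality for their product, since $K=HL$.

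Set $\widetilde V_h(s)=\operatorname{GM}(V_{k,h}(s))$. We bound $\rho\widetilde V_1$ from above and from below.

**Step 1: upper bound.** If $n\sim\operatorname{Bin}(N,v)$, then $\mathbb E[1/(n+1)]\le1/(Nv)$. Given the history before batch $(k,h)$, it follows that
$$
\mathbb E\,Q_{k,h}(x)\le P_xV_{k,h+1}+\Big(1\wedge\frac4{Nu_k(x)}\Big)\le P_xV_{k,h+1}+\frac5{1+Nu_k(x)}.
$$
Condition on the history up to the computation of $\kappa_k$ and unroll along $\pi_k$:
$$
\mathbb E[\rho V_{k,1}]\le\sum_x\frac{5\,d^{\pi_k}(x)}{1+Nu_k(x)}=\frac{5HF_k}N .
$$
Apply (G2) to $\rho V_{k,1}/(5HF_k/N)$ and then use (G1). With high probability,
$$
\rho\widetilde V_1\le\operatorname{GM}(\rho V_{k,1})\le5eHF_{\max}/N.\tag{5}
$$

**Step 2: the estimates are optimistic in geometric mean.** Fix $x$ and $h$. Put $c_k=n_{k,h}(x)+1$ and $a_k=P_xV_{k,h+1}\in[0,1]$. Condition on the history before batch $(k,h)$ and on $n=n_{k,h}(x)$. The variables
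$$
Y_i=\frac{1+c_kV_{k,h+1}(s_i')}{1+c_k}\in(0,1]
$$
are i.i.d. with mean $\phi_k=(1+c_ka_k)/(1+c_k)$. Direct substitution gives $Q_{k,h}(x)=(1+\sum_{i=1}^nY_i)/(n+1)$. With an independent copy $Y_0$, exchangeability yields
$$
\mathbb E\,\frac{\phi_k}{Q_{k,h}(x)}=\mathbb E\,\frac{(n+1)Y_0}{1+\sum_{i=1}^nY_i}\le\mathbb E\,\frac{(n+1)Y_0}{\sum_{i=0}^nY_i}=1 .
$$
Also, $\exp(n_{k,h}(x)-2Nu_k(x))$ has mean at most $1$ given the history before the batch. By (G2), with high probability, for all $x$ and $h$,
$$
\operatorname{GM}(\phi_k)\le e^{1/H}\operatorname{GM}(Q_{k,h}(x)),\qquad\frac1K\sum_kc_k\le\ell:=2+2N\bar u(x).
$$
The ratio $(1+ca_k)/(1+c)$ is nonincreasing in $c$. Replacing $c_k$ by $c_k+\ell$ and writing $g_k=1/(c_k+\ell)$, we obtain
$$
\phi_k\ge\frac{g_k+a_k}{1+g_k}\ge\frac{g_k+a_k}{1+1/\ell}.
$$
The AM–GM inequality gives $\operatorname{GM}(g_k)\ge1/(2\ell)$, and (G1) gives $\operatorname{GM}(a_k)\ge P_x\widetilde V_{h+1}$. Let $b(x)=1/(1+\ell)=1/(3+2N\bar u(x))$. Using (G1) once more,
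$$
e^{1/H}\operatorname{GM}(Q_{k,h}(x))\ge\tfrac12b(x)+(1-b(x))P_x\widetilde V_{h+1}.\tag{6}
$$

**Step 3: comparison with an arbitrary policy.** The policy update telescopes:
$$
\prod_{k=1}^K\frac{Q_{k,h}(s,a)}{V_{k,h}(s)}=\frac{\pi_{K+1,h}(a|s)}{\pi_{1,h}(a|s)}\le|\mathcal X|\le e^L .
$$
Taking $K$-th roots and using (6), we get, for every $x$ and $h$,
$$
e^{2/H}\widetilde V_h(s(x))\ge\tfrac12b(x)+(1-b(x))P_x\widetilde V_{h+1}.
$$
Backward induction along any policy $\pi$ now gives
$$
e^2\rho\widetilde V_1\ge\tfrac12\,\mathbb E^\pi\Big[1-\prod_h(1-b(x_h))\Big]\ge\tfrac14\,\mathbb E^\pi\Big[1\wedge\sum_hb(x_h)\Big],
$$
where we used $1-e^{-z}\ge(1\wedge z)/2$. By (4), $b(x)\ge\frac17\big(1\wedge\frac H{No(x)}\big)$. Since $N/H\ge m$,
$$
1\wedge\sum_hb(x_h)\ge\frac H{7N}\,(Z\wedge m).
$$
Together with (5), this gives $\mathbb E^\pi[Z\wedge m]\le140e^3F_{\max}=O(\gamma_HL^4)$. None of the events used depends on $\pi$. ∎

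### B.3 Proof of Lemma 6

The algorithm uses $(2L+1)n\le3Ln$ episodes.

**High-probability events.** Consider $k\ge2$ i.i.d. variables in an interval of length $b$ with standard deviation $\sigma$. Theorems 4 and 10 of [15] give, with probability at least $1-5e^{-L}$,
$$
|\bar Y-\mathbb EY|\le\hat\sigma\sqrt{2L/k}+\frac{7bL}{3(k-1)},\qquad\hat\sigma\le\sigma+b\sqrt{\frac{2L}{k-1}} .
$$
On this event,
$$
0\le\mathbb EY-\operatorname{LCB}\lesssim\sigma\sqrt{L/k}+bL/k.\tag{7}
$$
Every function estimated by Algorithm 3 is fixed before the corresponding batch is drawn. Whether $x$ is observed at a step is determined before that step's outcomes. Hence the successive next states of $x$ in a batch, padded with independent draws, are i.i.d., and so are its successive rewards. A union bound over sample sizes makes (7) hold for every estimate with at least two samples. The other estimates are trivially lower bounds.

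An episode contains between $0$ and $H$ observations of $x$, with mean $o(x)$. Since $n\ge8H^2mL$, a Chernoff bound shows that with high probability each $x$ with $o(x)\ge1/m$ has at least $no(x)/2$ observations in every long batch and at least $no(x)/(2H)\ge2$ in every short batch.

**Bellman residuals.** In a given pass, let $e_h(x)=r(x)+P_xV_{h+1}-Q_h(x)$. By (7) and backward induction, the upper clip is inactive, $e_h\ge0$, and $0\le V_h\le V_h^{\hat\pi}\le V_h^\star$ for the greedy policy $\hat\pi$. Let $\sigma_x$ denote the standard deviation for an observation of $x$. Whenever $o(x)\ge1/m$,
$$
e_h(x)\lesssim\Big(\sigma_x(r)+\sigma_x(W_{h+1})+\sqrt H\,\sigma_x(V_{h+1}-W_{h+1})\Big)\sqrt{\frac L{no(x)}}+\frac{H^2L}{no(x)}.\tag{8}
$$

**Stopping the optimal trajectory.** Run the optimal policy of the lemma. Let $\tau$ be the first step $h$ with $\sum_{j\le h}1/o(x_j)>m$, or $\infty$ if there is none. Put $w_h(x)=\mathbb P(x_h=x,\ h<\tau)$. Then $w_h$ is supported on $\{o\ge1/m\}$, and
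$$
\sum_{h,x}\frac{w_h(x)}{o(x)}\le\Gamma,\qquad\mathbb P(\tau<\infty)\le\eta .
$$
Suppose that functions $f_h$ take values in $[0,c]$ and vanish at $\top$, at $\bot$ and at step $H+1$. Telescoping up to $\tau$ gives
$$
\sum_{h,x}w_h(x)\big[f_h(s(x))-P_xf_{h+1}\big]=\rho f_1-\mathbb E\big[f_\tau(s_\tau)\mathbf 1\{\tau<\infty\}\big]\ge\rho f_1-c\eta.\tag{9}
$$
Let $D=V^\star-V$ and $E=\sum_{h,x}w_h(x)e_h(x)$. On the support of $w_h$, we have $D_h(s(x))\le e_h(x)+P_xD_{h+1}$. This also implies $D_h(s(x))^2-(P_xD_{h+1})^2\le2He_h(x)$. Applying (9) to $D$ and to $D^2$ gives
$$
\rho D_1\le E+H\eta,\qquad\sum_{h,x}w_h(x)\,\sigma_x^2(D_{h+1})\le2HE+H^2\eta.\tag{10}
$$
The same bounds hold for $D'=V^\star-W$, with the residual sum $E'$ of the previous pass. The initialization corresponds to $Q\equiv0$. It satisfies (10) too, with residual sum at most $H^2$.

**Contraction across passes.** The sum of mean rewards along an optimal trajectory lies in $[0,H]$ and has expectation $J^\star$. The law of total variance therefore gives $\sum w_h(x)\sigma_x^2(V_{h+1}^\star)\le HJ^\star$. Also, $\sigma_x^2(r)\le r(x)$ gives $\sum w_h(x)\sigma_x^2(r)\le J^\star$.

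Substitute $W=V^\star-D'$ and $V-W=D'-D$ in (8). Sum against $w$, and apply Cauchy–Schwarz and (10). With $\zeta=H^2\Gamma L/n$, the result is
$$
E\lesssim\sqrt{\zeta J^\star/H}+\sqrt{\zeta(E+E'+H\eta)}+\zeta .
$$
The middle term, including its hidden constant, is at most $\frac13(E+E'+H\eta)+O(\zeta)$. Hence
$$
E\le\tfrac12E'+O\big(\sqrt{\zeta J^\star/H}+\zeta+H\eta\big).
$$
After $L$ passes, the initialization contributes at most $2^{-L}H^2\le\zeta$. By (10), $J^\star-\rho V_1$ obeys the claimed bound. Finally, (7) gives $0\le\rho V_1-\hat J\lesssim\sqrt{HJ^\star L/n}+HL/n$, which is absorbed because $\Gamma\ge1$. ∎

### B.4 Proof of Theorem 3

Let $m=T/(C_1H^3L^5)$ for a large constant $C_1$. If $m<1$, return any policy and $\hat J=0$. The bound then holds because $J^\star\le H\le C_1H^4L^5/T$.

Otherwise, run Explore$(m)$, which uses at most $T/2$ episodes. Then run Plan on its design, with $n$ the largest multiple of $H$ not exceeding $T/(6L)$. For large $C_1$, we have $n\ge T/(12L)\ge8H^2mL$.

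By Lemma 5 and Markov's inequality, Lemma 6 applies with $\Gamma=O(\gamma_HL^4)$ and $\eta=\Gamma/m$. Substituting $m$ and $n$ gives the stated bound. Every step consists of table operations polynomial in $|\mathcal X|$, $H$, $T$ and $L$. ∎

## C Proof for Reachable Dominating Sets

**Proof of Theorem 7.** Do the following for $T=2,4,8,\dots$. With the corresponding $L$, all events in the iteration with budget $T$ hold with probability at least $1-\delta/T$. The failure probabilities sum to at most $\delta$.

**First phase.** Run the algorithm of Theorem 3 for each of the known reward functions $\mathbf 1\{\cdot=x\}$, $x\in\mathcal X$, treating $\top$ as $\bot$. Its data collection does not depend on rewards, so all runs can share the same $T$ episodes. We obtain policies $\pi_x$ and numbers $0\le\hat p(x)\le d^{\pi_x}(x)$. The optimal value for reward $x$ is $p(x)$. Theorem 3 therefore gives $\hat p(x)\ge p(x)/2$ once $T\ge\widetilde O(\gamma_HH^4/p(x))$.

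**Second phase.** By linear programming, find a distribution $z$ on $\mathcal X$ that maximizes
$$
t=\min_x\sum_{x'\in\mathcal N^-(x)}z(x')\,\hat p(x').
$$
If $Tt<C_2H^3L/\epsilon^2$, where $C_2$ is a large constant, move to the next $T$.

Otherwise, take the design that plays $\pi_x$ with probability $z(x)$. It has $o\ge t$ everywhere, so $Z\le H/t$ surely. Note that $t\le H$. Lemma 6 thus applies to the true rewards with $m=\Gamma=H/t$, $\eta=0$ and $n=H\lceil T/H\rceil$. For large $C_2$, the policy returned by Plan is $\epsilon$-optimal, and we stop.

**Number of episodes.** Fix a dominating set of size $\gamma$ and reachability $p_0$. Once $T\ge\widetilde O(\gamma_HH^4/p_0)$, the uniform distribution on this set shows that $t\ge p_0/(2\gamma)$. The algorithm therefore stops at some $T$ of the order claimed in the theorem, having used $O(TL)$ episodes in total. ∎

## D Lower Bound Proofs

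**Family of hard MDPs.** Fix $U\subseteq\mathcal X$, a probability vector $y$ on $U$, and an initial distribution with $\rho(s)\ge y(s)/2$ for all $s$. For $\theta\in[-\frac14,\frac14]^U$, define an MDP as follows.

- Every pair has deterministic reward $1/2$.
- A pair $x\in U$ stays at $s(x)$ with probability $1-1/H$. It moves to $\top$ with probability $(\frac12+\theta_x)/H$ and to $\bot$ with probability $(\frac12-\theta_x)/H$.
- A pair outside $U$ moves to $\top$ or $\bot$, each with probability $1/2$.

All side observations are drawn independently.

**Lemma 9.** *Let $H\ge2$ and $\epsilon\le H/1100$. Suppose that $\mathbb E\sum_hy(\mathcal N^+(x_h))\le\omega$ in every episode, for every $\theta$ and every behavior of the agent. Then any algorithm that is $\epsilon$-optimal with probability at least $24/25$ throughout the family needs $\Omega(H^3/(\omega\epsilon^2))$ episodes.*

**Proof.** *Values.* Under a fixed policy, the law of the trajectory before absorption does not depend on $\theta$. Playing $x\in U$ at step $h$ adds $\theta_x(H-h)/H$ to the expected return, relative to the baseline $H/2$. Hence
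$$
J(\pi)=\frac H2+\sum_{x\in U}\rho(s(x))\,q^\pi(x)\,\theta_x,\qquad q^\pi(x)=\sum_{h=1}^H\frac{H-h}H\,\mathbb P^\pi\big(x_h=x\mid s_1=s(x)\big).
$$
We have
$$
0\le q^\pi(x)\le\Lambda:=\sum_{h=1}^H\frac{H-h}H\Big(1-\frac1H\Big)^{h-1},\qquad\Lambda\ge\frac{H-1}{2e}\ge\frac H{4e}.
$$
Always playing $x$ in its state attains $\Lambda$. Never playing it attains $0$, which is possible because the state has another action.

*Prior.* Put $\Delta=24\epsilon/\Lambda\le1/4$. Independently for each state $s$ with $y(s)>0$, draw an action $a_s$ with probability $y(s,a_s)/y(s)$ and a uniform $\chi_s\in\{-1,0,1\}$. Set $\theta_{(s,a_s)}=\chi_s\Delta$, and set all other coordinates to $0$.

State $s$ contributes to the suboptimality $J^\star-J(\hat\pi)$ the amount $\rho(s)\Delta(\Lambda-q^{\hat\pi}(s,a_s))$ if $\chi_s=1$, the amount $\rho(s)\Delta q^{\hat\pi}(s,a_s)$ if $\chi_s=-1$, and $0$ otherwise. In particular, the suboptimality never exceeds $\Delta\Lambda=24\epsilon$.

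For $x=(s,a)$ with $y(x)>0$, let $\mathbb P_{x,i}$ be the law of the interaction and output given $a_s=a$ and $\chi_s=i$. Since $q^{\hat\pi}(x)/\Lambda\in[0,1]$ and $\rho(s)\ge y(s)/2$,
$$
\mathbb E[J^\star-J(\hat\pi)]\ge\frac{\Delta\Lambda}6\sum_xy(x)\Big(1-\operatorname{TV}(\mathbb P_{x,1},\mathbb P_{x,-1})\Big).\tag{11}
$$

*Information.* Let $n(x)$ count the observations of $x$ in $T$ episodes. The KL divergence of one observation under $\theta_x=0$ from one under $\theta_x=\pm\Delta$ is
$$
-\frac1{2H}\ln(1-4\Delta^2)\le\frac{3\Delta^2}H .
$$
Condition on the parameters of the other states, apply the chain rule, and use convexity of the KL divergence. This gives
$$
\operatorname{KL}(\mathbb P_{x,0}\,\|\,\mathbb P_{x,\pm1})\le\frac{3\Delta^2}H\,\mathbb E_{x,0}\,n(x)\le\frac{9\Delta^2}H\,\mathbb E\,n(x).
$$
The last step holds because $\mathbb P_{x,0}$ does not depend on $a$. It is the overall law conditioned on $\chi_s=0$, an event of probability $1/3$.

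Pinsker's inequality and the triangle inequality now give $\operatorname{TV}(\mathbb P_{x,1},\mathbb P_{x,-1})\le\sqrt{18\Delta^2\,\mathbb En(x)/H}$. By assumption, $\sum_xy(x)\,\mathbb En(x)\le\omega T$. So (11) and Jensen's inequality yield
$$
\mathbb E[J^\star-J(\hat\pi)]\ge4\epsilon\Big(1-\sqrt{18\Delta^2\omega T/H}\Big).
$$
If $T\le H/(72\omega\Delta^2)$, this is at least $2\epsilon$. A successful algorithm has expected suboptimality at most $\epsilon+24\epsilon/25<2\epsilon$. Therefore $T>H/(72\omega\Delta^2)=\Omega(H^3/(\omega\epsilon^2))$. ∎

**Proof of Theorem 8(a).** Choose $U$ attaining $\gamma_H$. Let $y$ be an optimal solution of (1) divided by $\gamma_H$, and let $\rho(s)=y(s)$. Every visited pair lies in $\overline U$. An episode contains at most $H$ plays in $U$, each with $y(\mathcal N^+(x))\le1/\gamma_H$. It contains at most one play outside $U$, with $y(\mathcal N^+(x))\le H/\gamma_H$. Lemma 9 applies with $\omega=2H/\gamma_H$. ∎

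**Proof of Theorem 8(b).** Use two states $s$ and $s'$, with $\rho(s')=p_0$ and $\rho(s)=1-p_0$. State $s$ has $\gamma$ groups of $\lceil H/p_0\rceil$ actions. Let $U$ be its pairs and let $y$ be uniform on $U$. State $s'$ has $\gamma$ informative actions and one spare action. The $i$-th informative action observes the $i$-th group and the spare action, and there are no other edges.

The informative pairs form a dominating set of size $\gamma$. Its reachability is $p_0$, because $s'$ occurs only as an initial state and all its actions lead to absorption. In every episode,
$$
\mathbb E\sum_hy(\mathcal N^+(x_h))\le\frac H{|U|}+\frac{p_0}\gamma\le\frac{2p_0}\gamma .
$$
Lemma 9 with $\omega=2p_0/\gamma$ gives the claim. ∎

**Remark 10 (MDPs without absorbing states).** If transitions to $\top$ and $\bot$ are forbidden, the upper bounds are unchanged. For a lower bound, keep $U$, $y$ and $\rho$ from part (a). Let every transition draw its next state from $\rho$, and give $x$ a Bernoulli reward with mean $\frac12+\theta_x$, where $\theta_x=0$ outside $U$. The proof of Lemma 9 then applies with $q^\pi(s,a)=\sum_h\pi_h(a|s)$, $\Lambda=H$, KL divergence at most $3\Delta^2$ per observation, and $\omega=H^2/\gamma_H$. It gives $\Omega(\gamma_H/\epsilon^2)$. So in this smaller class, $\gamma_H/\epsilon^2$ is still the sample complexity of every graph up to logarithmic factors and powers of $H$.
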